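\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Win}{\textnormal{\textsc{Win}}}
\newcommand{\Adj}{\textnormal{\textsc{Adj}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}

\title{On the complexity of solving Subtraction games\\ with chance moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the quantum speed-up for Subtraction games survives when some moves are made by lot. The task is to find the winning probabilities and a strategy, both with additive error $\epsilon$.

For a game of $n$ stones given by its matrix, and for every $0<\epsilon<1/2$, we show that the quantum query complexity is $\Theta\left(\min\{n^2,\,n^{3/2}/\sqrt{\epsilon}\}\right)$. Arbitrarily many chance moves per play cost asymptotically no more than one.

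For a game with uniform chance moves, given by adjacency lists of total length at most $e$ (where $2n\le e\le n^2$), and for $\epsilon$ below an absolute constant, the complexity is $\min\{e,\,\sqrt{ne}+n^{5/4}\epsilon^{-3/4}\}$ up to logarithmic factors. Here chance destroys the speed-up completely when $e\le n^{5/4}$.
\end{abstract}

\section{Introduction}

Khadiev and Kravchenko \cite{kk} studied one-heap games whose legal moves are given by an arbitrary triangular matrix. Their quantum algorithm finds the winner with $O(n^{3/2}\log n)$ queries, against $\Theta(n^2)$ classically. With adjacency lists of total length $e$ it needs $O(\sqrt{ne}\log n)$ queries. The algorithm was extended to several players in \cite{kksk}, and the tight bound $\Theta(n^{3/2})$ for two players is reported in \cite[\S10.33.19]{laif}.

What remains of this speed-up if some moves are random, for instance if the opponent plays at random? A best move can be found exactly by quantum search, but an average over the moves is only estimated. A play may last $n$ moves, and estimating each average within $\epsilon/n$ is as expensive as reading the input. We show that the bound $n^{3/2}$ nevertheless survives for every fixed $\epsilon$, without even a logarithmic loss (Theorems~\ref{th:lowmatrix} and~\ref{th:matrix}). The bound $\sqrt{ne}$ does not survive. For finding a near-optimal strategy in a sparse game, a new exponent $5/4$ appears (Theorems~\ref{th:lowlist} and~\ref{th:list}).

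The closest earlier work with chance concerns Markov decision processes. With queries to the transition probabilities, Luo et al.\ \cite{luo} use $\tilde O(S^{3/2}\sqrt{A}H^3/\epsilon)$ queries for $S$ states, $A$ actions and horizon $H$. The bounds for sampling oracles \cite{wang,adl,dor} also depend polynomially on the horizon. Raat et al.\ \cite{raat} treat regular game trees with chance layers. Our games are played on an arbitrary unknown acyclic graph, with no restriction on the length of a play.

\section{Definitions}

\subsection{Subtraction games with chance moves}

A game has positions $0,\ldots,n$ (the numbers of stones), weights $\Gamma_{j,i}\in[0,1]$ for $0\le i<j\le n$, and a publicly known set $C$ of positions. The \emph{options} of $j$ form the set $\Adj[j]=\{i:\Gamma_{j,i}>0\}$, of size $d_j$. Two players take turns, and there are three kinds of positions:
\begin{itemize}
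\item if $d_j=0$, then $j$ is \emph{terminal} and the player to move loses;
\item if $d_j>0$ and $j\notin C$, then $j$ is a \emph{choice position} and the player picks an option;
\item if $d_j>0$ and $j\in C$, then $j$ is a \emph{chance position} and the player must move to a random option $I_j$, where $\Pr[I_j=i]$ is proportional to $\Gamma_{j,i}$.
\end{itemize}
A game is \emph{uniform} if $\Gamma$ is binary. The games of \cite{kk} are the uniform games with $C=\emptyset$. A random opponent is modelled by splitting every position in two according to whose turn it is, and putting the opponent's copies in $C$.

A \emph{matrix query} returns one weight $\Gamma_{j,i}$. For uniform games we also consider \emph{list queries}. Here the numbers $d_j$ are known, each $\Adj[j]$ is listed in arbitrary order without repetitions, and a query returns one entry of one list. We count only queries, and allow error probability $1/3$.

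\subsection{Winning function}

Let $\Win(\Gamma,j)$, the \emph{value} of $j$, be the probability that the player to move wins under optimal play. It equals $0$ at a terminal position, $1-\min_{i\in\Adj[j]}\Win(\Gamma,i)$ at a choice position, and $1-\E\,\Win(\Gamma,I_j)$ at a chance position. We put $\Win(\Gamma)=\Win(\Gamma,n)$.

A \emph{table} consists of numbers $w_0,\ldots,w_n\in[0,1]$ and a move $a_j$ for every choice position. It is an \emph{$\epsilon$-solution} if
\begin{itemize}
\item $|w_j-\Win(\Gamma,j)|\le\epsilon$ for all $j$;
\item from every position, moving first or second, a player who uses the moves $a_j$ guarantees a winning probability within $\epsilon$ of the best possible guarantee.
\end{itemize}

\subsection{Properties of tables}

A table is \emph{greedy} if $w_j=0$ at terminal positions, while at choice positions $a_j$ minimizes $w_i$ over $\Adj[j]$ and $w_j=1-w_{a_j}$. The \emph{residual} at a chance position is $r_j=|w_j+\E\,w_{I_j}-1|$.

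A \emph{trial} of a greedy table is a random play with a fixed starting position and first player, in which Alice uses the moves $a_j$ and Bob uses some fixed move in each choice position. Let $\pi_j$ be the probability that the play visits $j$, and put
\[
\Err=\sum_{j\text{ chance}}\pi_jr_j .
\]
A \emph{state} is a position $j$ together with the player to move. Its \emph{score} is $w_j$ if Alice moves and $1-w_j$ if Bob moves. Let $X_t$ be the score after $t$ moves, kept constant after the end of the play. Let $\beta_t$ be the conditional expectation of $X_{t+1}-X_t$ given the first $t$ moves.

The next lemma is a version of the total variance argument used for decision processes \cite{amk}.

\begin{lemma}\label{l:trial}
In every trial of a greedy table,
\[
\E\sum_t|\beta_t|\le1+2\Err\qquad\text{and}\qquad \E\sum_t(X_{t+1}-X_t)^2\le1+2\Err .
\]
If $\Err\le\epsilon/2$ in every trial, then the table is an $\epsilon$-solution.
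\end{lemma}
\begin{proof}
Alice's choices preserve the score, Bob's choices cannot decrease it, and $|\beta_t|=r_j$ at a chance position $j$. So the negative parts satisfy $\E\sum_t\beta_t^-\le\Err$. The final score is the indicator of Alice's win, hence
\[
-\Err\le\E\sum_t\beta_t=\Pr[\text{Alice wins}]-X_0\le1 .
\]
The first bound follows from $|\beta_t|=\beta_t+2\beta_t^-$. The second follows by summing the identity $(X_{t+1}-X_t)^2=X_{t+1}^2-X_t^2-2X_t(X_{t+1}-X_t)$ and using $-X_t\beta_t\le\beta_t^-$.

By backward induction, Bob has a best reply that uses fixed moves. So if $\Err\le\epsilon/2$ always holds, Alice guarantees $w_j-\epsilon/2$ when she moves first from $j$, and $1-w_j-\epsilon/2$ when she moves second. This gives $|w_j-\Win(\Gamma,j)|\le\epsilon/2$, and then both guarantees are within $\epsilon$ of optimal.
\end{proof}

\subsection{Quantum tools}

We use amplitude amplification and estimation \cite{bhmt}, and the following results. The error probability of (A)--(C) is reduced to $\rho$ by $O(\log(1/\rho))$ repetitions.
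\begin{itemize}
\item[(A)] The $K$ smallest, or largest, of $N$ numbers can be found with $O(\sqrt{NK})$ queries \cite{dhhm}.
\item[(B)] The sum of $N$ numbers from $[0,1]$ can be estimated with relative error $\delta\in(0,1)$ using $O(\sqrt{N/\delta})$ queries \cite{agn}. (For $\delta<1/N$, read all of them.)
\item[(C)] If a random variable of unknown standard deviation $s$ can be sampled with one query, then $O(m)$ queries estimate its mean within $s/m$ \cite{ko}.
\item[(D)] If at most $K\ge1$ of $N$ items are marked, all of them can be found with certainty using $O(\sqrt{NK})$ queries; see \cite[Lemma~3.2]{agn}.
\item[(E)] (Adversary bound \cite{amb}.) Relate some $0$-inputs of a function to some $1$-inputs, so that each of the former has at least $h$ partners and each of the latter at least $h'$. Let $l_{x,q}$ count the partners of $x$ that differ from $x$ at bit $q$. If $l_{x,q}l_{y,q}\le l$ whenever partners $x,y$ differ at $q$, then $\Omega(\sqrt{hh'/l})$ quantum queries are necessary.
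\end{itemize}

\section{Lower bounds on query complexity}

\subsection{Short chains of chance}

Put $N=\lfloor n/7\rfloor$. The games of this subsection have terminal positions $z_1,\ldots,z_N$ and positions $y_1,\ldots,y_N$ whose only option is $z_1$. These have values $0$ and $1$ respectively. Above them are $N$ \emph{data positions}, with options among the $z_k$ and $y_k$.

\begin{lemma}\label{l:parity}
One can add $4(N-1)$ choice positions with two fixed options each, so that the following holds for every $\alpha>0$. If every data position is either high (of value $1/2+\alpha$) or low (of value $1/2-\alpha$), then position $n$ is high when the number of high data positions is odd, and low otherwise.
\end{lemma}
\begin{proof}
A choice position whose two options are each high or low is low if both are high, and high otherwise. It is therefore a NAND gate, and four NAND gates compute one XOR. We number the gates in topological order, ending at $n$, and make the unused positions terminal.
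\end{proof}

We first record the bounds that hold already without chance (cf.\ \cite{kk,laif}).

\begin{lemma}\label{l:nochance}
Let $2n\le e\le n^2$. Computing $\Win(\Gamma)$ for uniform games with $C=\emptyset$ and at most $e$ legal moves requires $\Omega(e)$ classical and $\Omega(\sqrt{ne})$ quantum queries, of either kind.
\end{lemma}
\begin{proof}
Put $D=\min\{N,\lfloor e/n\rfloor\}$ and give each data position its own string $x\in\{0,1\}^D$. Its $k$-th option is $z_k$ if $x_k=1$, and $y_k$ otherwise. There are at most $N(D+9)\le e$ legal moves, and $\Win(\Gamma)$ is the parity of $N$ disjunctions of $D$ bits.

The all-zero input is sensitive to all $ND$ bits, which gives the classical bound. For the quantum bound, take the inputs in which $\lfloor N/2\rfloor$ strings have weight one and the others are zero. Relate each to the inputs obtained by setting one bit in a zero string. Then (E) applies with $h\ge ND/2$, $h'\ge N/2$ and $l=1$.
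\end{proof}

\begin{theorem}\label{th:lowmatrix}
For $0<\epsilon<1/2$, estimating $\Win(\Gamma)$ within $\epsilon$ requires $\Omega\left(\min\{n^2,n^{3/2}/\sqrt\epsilon\}\right)$ quantum matrix queries. This holds even for uniform games in which no play has more than one chance move.
\end{theorem}
\begin{proof}
Let $k\ge0$ be the largest integer with $k\le N/2$ and $2k+1<1/(2\epsilon)$. By maximality, $k+1\ge\min\{N/2,1/(6\epsilon)\}$. Make the data positions chance positions. Each has $k+1$ options on one side (the $z$'s or the $y$'s) and $k$ options on the other. Lemma~\ref{l:parity} applies with $\alpha=1/(4k+2)>\epsilon$, so an estimate within $\epsilon$ reveals the parity of the number of high positions.

Relate two games if one arises from the other by taking a data position, deleting an option on its larger side, and adding one on its smaller side. This changes the parity, and $h=h'=N(k+1)(N-k)$. Consider an entry at which two partners differ. In the game where it equals $1$, it is changed by $N-k$ partners. In the game where it equals $0$, it is changed by $k+1$ partners. So (E) gives $\Omega\big(N\sqrt{(k+1)(N-k)}\big)$.
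\end{proof}

\subsection{Long chains of chance}

In a sparse game, a long random walk can turn many tiny advantages into a noticeable one.

\begin{theorem}\label{th:lowlist}
There is a constant $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $2n\le e\le n^2$, finding an $\epsilon$-solution of a uniform game with at most $e$ legal moves requires
\[
\Omega\left(\min\{e,\ \sqrt{ne}+n^{5/4}\epsilon^{-3/4}\}\right)
\]
quantum list queries.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:nochance} it suffices to prove the bound $\Omega(\min\{e,n^{5/4}\epsilon^{-3/4}\})$.

\emph{The game.} Let $d$ be odd, let $W\ge1$ be an integer, put $L=6W$ and $T=W^2$, and assume $L\le d$. A \emph{board} has $L$ terminal positions, $L$ positions with a single move to a terminal one, and the following further positions.
\begin{itemize}
\item For each level $0\le\ell\le L$ and time $0\le t\le T$ there is a chance position $H(\ell,t)$, called a \emph{hub}. It has $d$ \emph{entrances}, which are positions whose only option is this hub.
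\item A hub is \emph{final} if $\ell\in\{0,L\}$ or $t=T$. It then has $\ell$ options of value $1$ and $L-\ell$ terminal options.
\item The options of any other hub are $d$ choice positions of its own, called \emph{forks}. Each fork has a hidden string $x\in\{0,1\}^d$ of weight $(d\pm1)/2$, and two options $P_0,P_1$ of its own, both chance positions. The $k$-th option of $P_b$ is the $k$-th entrance of $H(\ell+1,t+1)$ if $x_k=b$, and of $H(\ell-1,t+1)$ otherwise.
\end{itemize}
A board is acyclic, so its positions can be numbered by heap sizes. There are at most $82W^3d$ of them, each with at most $d$ options. A list query is simulated by $O(1)$ queries to the hidden bits.

Start at a hub with Bob to move. Four moves lead from a hub to the next one, so Alice decides at every fork and Bob decides nothing. From a final hub of level $\ell$ she wins with probability $\ell/L$.

\emph{A good strategy knows most majorities.} Call the move to $P_b$ \emph{wrong} if $b$ is the minority bit of $x$. Fix an $\epsilon$-solution, and let $f(\ell,t)$ be the fraction of forks of $H(\ell,t)$ at which it is wrong. From this hub the level changes by $\pm1$ with mean $(1-2f(\ell,t))/d$. Start at time $0$ on a uniformly random level in $\{1,\ldots,L-1\}$. Let $\ell_t$ be the level at time $t$, and $\theta$ the time of reaching a final hub. Then
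\[
\Pr[\text{Alice wins}]=\frac12+\frac1{Ld}\,\E\sum_{t<\theta}\big(1-2f(\ell_t,t)\big).
\]
Each step has relative entropy at most $1/d^2$ with respect to a fair step. By the chain rule and Pinsker's inequality, the sequence of levels is within total variation distance $W/d$ of the fair walk stopped at a final hub. Write $\E_0$ for expectation under that walk. The same statements hold for the strategy with $f\equiv0$. It beats the $\epsilon$-solution by at most $\epsilon$, so
\begin{equation}\label{eq:loss}
\epsilon\ge\frac1{Ld}\Big(2\,\E_0\sum_{t<\theta}f(\ell_t,t)-\frac{3TW}{d}\Big).
\end{equation}

Call a hub \emph{central} if $2W\le\ell\le4W$ and $t<T$. There are at least $LT/3$ such hubs. By Kolmogorov's inequality, a fair walk from a central level avoids $0$ and $L$ for $T$ steps with probability at least $1-T/(2W)^2=3/4$. Reversing time, we see that the stopped fair walk visits each central hub with probability at least $3/(4L)$. So if $\bar f$ is the average of $f$ over the central hubs, the expectation in \eqref{eq:loss} is at least $T\bar f/4$. Hence
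\[
\bar f\le12\epsilon d/W+6W/d .
\]
Let $\zeta\in(0,1)$ be a small constant, fixed below. Put $\epsilon_0=\zeta^2/576$ and $W=\lceil24\epsilon d/\zeta\rceil$. For $d\ge24/\zeta$ we get $6W/d\le\zeta/2$, and so $L\le d$ and $\bar f\le\zeta$.

\emph{Counting queries.} We have $82W^3d=O(d+\epsilon^3d^4)$. This is at most $n$ if $d$ is the largest odd integer not exceeding $c\min\{e/n,n^{1/4}\epsilon^{-3/4}\}$, for a small constant $c=c(\zeta)\le1$. If this gives $d<24/\zeta$, the desired bound is $O(n)$ and follows from Lemma~\ref{l:nochance}. Otherwise take $\lfloor n/(82W^3d)\rfloor$ disjoint boards. Together they have at most $nd\le e$ legal moves, and $M\ge n/82$ forks at central hubs. Fix the strings of all other forks.

Suppose that $q$ queries give an $\epsilon$-solution. It predicts all but $\zeta M$ of the $M$ majorities. One prediction can be checked exactly with $O(d)$ queries, so (D) finds all the mistakes with $O(\sqrt\zeta Md)$ queries. We then know the parity of the majorities. But this parity requires $\Omega(Md)$ queries: relate inputs differing in one bit, and apply (E) with $h=h'=M(d+1)/2$ and $l=1$. The constants in these two bounds do not depend on $\zeta$. For small enough $\zeta$ we conclude that $q=\Omega(Md)=\Omega(nd)$.
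\end{proof}

\section{Quantum Algorithm for matrices}

The algorithm rests on a trade-off. A position has few moves that take few stones, so we can afford to weigh them precisely. Moves that take many stones may be numerous, but a play contains few of them, so we may weigh them roughly.

\begin{lemma}\label{l:row}
Let $j$ be a chance position, let $w_0,\ldots,w_{j-1}\in[0,1]$ be known, and let $0<\eta\le1$. Write $I=I_j$, $\mu=\E\,w_I$, $V=\operatorname{Var}w_I$ and $\Delta=\E(j-I)/n$. With $O(\sqrt{n/\eta})$ matrix queries one can find $\tilde\mu\in[0,1]$ such that, with probability at least $2/3$,
\[
|\tilde\mu-\mu|\le\eta(\Delta+V).
\]
\end{lemma}
\begin{proof}
As in \cite{mon}, we first centre the values at a random sample. Find the largest weight $M$ in row $j$ by (A). Amplify the procedure that picks a uniform $i<j$ and accepts with probability $\Gamma_{j,i}/M$. With $O(\sqrt n)$ queries and failure probability $0.01$, this gives a sample $I'$ distributed as $I$. Put $c=w_{I'}$. The average of $\E(w_I-c)^2$ over $I'$ is $2V$. So, except with probability $2/25$,
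\begin{equation}\label{eq:centre}
\E(w_I-c)^2\le25V .
\end{equation}

We have $\mu=c+S/Z$, where $Z=\sum_i\Gamma_{j,i}$ and $S=\sum_i\Gamma_{j,i}(w_i-c)$. Put $\gamma=\eta/10$ and $T=\lfloor\log_2n\rfloor$. For each $t=0,\ldots,T$, use (B) to estimate the three sums of
\[
\Gamma_{j,i},\qquad\Gamma_{j,i}\max\{w_i-c,0\},\qquad\Gamma_{j,i}\max\{c-w_i,0\}
\]
over the window $2^t\le j-i<2^{t+1}$. Use relative error $\gamma\sqrt{2^t/n}$ and failure probability $2^{t-T}/100$. These failure probabilities add up to at most $0.06$. The number of queries is of order
\[
\sqrt{n/\gamma}\ \sum_{t=0}^{T}(2^t/n)^{1/4}(T-t+1)=O\big(\sqrt{n/\eta}\big).
\]

Combine the estimates into $\tilde Z$ and $\tilde S$. With $h=\sqrt{(j-I)/n}$ we have
\[
|\tilde Z-Z|\le\gamma Z\,\E h\le Z/2,\qquad|\tilde S-S|\le\gamma Z\,\E\big[h|w_I-c|\big].
\]
Let $\tilde\mu$ be the point of $[0,1]$ nearest to $c+\tilde S/\tilde Z$. By Cauchy--Schwarz and \eqref{eq:centre},
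\begin{align*}
|\tilde\mu-\mu|&\le\frac{|\tilde S-S|+|\mu-c|\,|\tilde Z-Z|}{\tilde Z}
\le4\gamma\sqrt{\E h^2}\sqrt{\E(w_I-c)^2}\\
&\le20\gamma\sqrt{\Delta V}\le\eta(\Delta+V).\qedhere
\end{align*}
\end{proof}

From now on $\eta=\epsilon/16$, where $0<\epsilon<1/2$. For a chance position put
\[
\tau_j=\E\big[(j-I_j)/n+(w_{I_j}+w_j-1)^2\big],
\]
so that $\tau_j\ge\Delta+V$ whatever $w_j$ is. Entry $j$ of a table is \emph{$\lambda$-good} if $r_j\le\lambda\eta\tau_j$ (for a chance position), or if it obeys the greedy rule (for other positions). This property depends only on the entries $0,\ldots,j$.

\begin{lemma}\label{l:good}
A table whose entries are all $2$-good is an $\epsilon$-solution. Moreover, given arbitrary entries below $j$, the following can be done with bounded error.
\begin{itemize}
\item A $1$-good entry $j$ can be produced with $O(\sqrt{n/\eta})$ matrix queries.
\item For $1\le\lambda\le2$ and $0<g\le1$, a test with $O(\sqrt{n/(g\eta)})$ matrix queries accepts a given entry $j$ if it is $\lambda$-good, and rejects it if it is not $(\lambda+g)$-good.
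\end{itemize}
\end{lemma}
\begin{proof}
A play removes at most $n$ stones, and a move from $j$ to $i$ changes the score by $\pm(w_i+w_j-1)$. So Lemma~\ref{l:trial} gives $\sum_j\pi_j\tau_j\le2+2\Err$. If all entries are $2$-good, then $\Err\le4\eta(1+\Err)$, and hence $\Err\le8\eta=\epsilon/2$ in every trial.

For the two procedures, (A) decides whether $j$ is terminal and finds a best option with $O(\sqrt n)$ queries. This settles terminal and choice positions. At a chance position, the entry $w_j=1-\tilde\mu$ from Lemma~\ref{l:row} is $1$-good.

To test a chance entry, use Lemma~\ref{l:row} with $g\eta/8$ in place of $\eta$ to obtain $\tilde r$ with $|\tilde r-r_j|\le g\eta\tau_j/8$. Since $\tau_j$ is a ratio of two sums of bounded nonnegative terms, (B) gives an estimate $\tilde\tau$ of relative error $g/16$ with $O(\sqrt{n/g})$ queries. Accept if $\tilde r\le(\lambda+g/2)\eta\tilde\tau$. The errors on the two sides total at most $(1/8+5/32)g\eta\tau_j<g\eta\tau_j/2$, so the answer is as required.
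\end{proof}

Repeating every step $O(\log n)$ times would now give an algorithm. We avoid this factor by searching for mistakes and redoing the affected work, in the spirit of \cite{bnrw}. The tolerance is relaxed from one level of checking to the next, so that an entry which barely passes one check does not fail a later one. Put
\[
\lambda_k=2-\frac1{k+1},\qquad\rho_k=\frac{2^{-k}}{20}.
\]
For $k\ge1$ and a block $P$ of $2^k$ consecutive positions, $\textsc{Check}(k,P)$ accepts if all entries in $P$ are $\lambda_{k-1}$-good and rejects if some entry is not $\lambda_k$-good. It errs with probability at most $\rho_k/2$. We construct it in the proof below. Positions above $n$ are skipped and count as good.

\begin{algorithm}
\caption{$\textsc{Solve}(k,P)$, for a block $P$ of $2^k$ consecutive positions}\label{alg:matrix}
\begin{algorithmic}
\If{$k=0$}
  \State produce a $1$-good entry, with failure probability $\rho_0$
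\Else
  \Repeat
    \State $\textsc{Solve}(k-1,\text{ lower half of }P)$
    \State $\textsc{Solve}(k-1,\text{ upper half of }P)$
  \Until{$\textsc{Check}(k,P)$ accepts}\Comment{$O\big(k^32^{k/2}\sqrt{n/\eta}\big)$}
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:matrix}
For $0<\epsilon<1/2$ and arbitrary weights, an $\epsilon$-solution can be found with $O\left(\min\{n^2,n^{3/2}/\sqrt\epsilon\}\right)$ quantum matrix queries.
\end{theorem}
\begin{proof}
Reading the matrix gives the bound $O(n^2)$. For the other bound we analyse Algorithm~\ref{alg:matrix}.

To implement $\textsc{Check}$, pick a uniform $j\in P$ and run the test of Lemma~\ref{l:good} with $\lambda=\lambda_{k-1}$ and $g=1/(k(k+1))$, with its error reduced to $2^{-k-3}$. This costs $O(k^2\sqrt{n/\eta})$ queries. The rejection probability is at most $2^{-k-3}$ when $\textsc{Check}$ must accept, and at least $2^{-k-1}$ when it must reject. Amplitude estimation distinguishes these cases with $O(2^{k/2})$ runs, and $O(k)$ repetitions reduce its error to $\rho_k/2$.

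We claim that, whatever the entries below $P$ are, $\textsc{Solve}(k,P)$ leaves all entries in $P$ $\lambda_k$-good with probability at least $1-\rho_k$. This is clear for $k=0$. For $k\ge1$ the rounds of the loop are independent and identically distributed. Work on the upper half does not affect the goodness of the lower half. So by induction a round is accepted with probability at least
\[
1-2\rho_{k-1}-\rho_k/2\ge1-5\rho_k\ge7/8 .
\]
A round is accepted with an entry that is not $\lambda_k$-good with probability at most $\rho_k/2$. Thus the final result is bad with probability at most $(\rho_k/2)/(7/8)\le\rho_k$.

Let $Q_k$ be the largest expected cost of a call at level $k$. Then
\[
\frac{Q_k}{2^k}\le\frac1{1-5\rho_k}\left(\frac{Q_{k-1}}{2^{k-1}}+O\big(k^32^{-k/2}\sqrt{n/\eta}\big)\right).
\]
Both $\prod_k(1-5\rho_k)^{-1}$ and $\sum_kk^32^{-k/2}$ converge, so $Q_k=O(2^k\sqrt{n/\eta})$. Run the algorithm with $k=\lceil\log_2(n+1)\rceil$ on the block starting at $0$, and abort it at ten times this bound. With probability at least $1-1/10-1/20$ all entries are $2$-good, and Lemma~\ref{l:good} applies.
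\end{proof}

\section{Quantum Algorithm for adjacency lists}

In this section games are uniform. Put $m=\lceil c\,n^{1/4}\epsilon^{-3/4}\log^{3/2}n\rceil\ge2$ for a large constant $c$. A chance position is \emph{wide} if $d_j>4m$. To \emph{clip} a number to an interval is to replace it by the nearest point of the interval. Every quantum step of Algorithm~\ref{alg:list} is repeated $O(\log n)$ times, so that with probability at least $2/3$ none of them fails.

\begin{algorithm}
\caption{Solving a uniform game with list queries}\label{alg:list}
\begin{algorithmic}
\For{$j=0\ldots n$}
  \If{$j$ is a terminal or choice position}
    \State fill entry $j$ by the greedy rule\Comment{$O(\sqrt{d_j})$ by (A)}
  \ElsIf{$j$ is not wide}
    \State read $\Adj[j]$ and set $w_j\gets1-\E\,w_{I_j}$\Comment{$O(m)$}
  \Else
    \State $K\gets\lceil m^2/d_j\rceil$
    \State find the $K$ smallest and $K$ largest $w_i$, $i\in\Adj[j]$\Comment{$O(m+\sqrt{d_j})$}
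    \State $J_j\gets$ the closed interval from the $K$-th smallest to the $K$-th largest
    \State let $U$ denote $w_{I_j}$ clipped to $J_j$
    \State $b\gets\E[w_{I_j}-U]$\Comment{known from the values found}
    \State $u\gets$ an estimate of $\E\,U$\Comment{$O(m)$ by (C)}
    \State $w_j\gets1-u-b$, clipped to $[0,1]$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Fix a table produced without failures. It is greedy, and only wide positions have nonzero residuals. For a wide $j$ let $s_j$ be the standard deviation of $U$. This variable takes each endpoint of $J_j$ with probability at least $K/d_j\ge m^2/d_j^2$. So, writing $|J_j|$ for the length,
\begin{equation}\label{eq:wide}
r_j\le s_j/m,\qquad|J_j|\le\sqrt2\,s_jd_j/m .
\end{equation}
Call $i\in\Adj[j]$ a \emph{core option} if $w_i\in J_j$. As $K\le d_j/4$, at least half of the options are core options.

We have to bound $\sum_j\pi_js_j$, and total variance alone is too weak for this. The next lemma obtains a second inequality by following two independent plays. If they make many wide moves, they must often come close to each other, and each such encounter pushes their scores apart. Pairwise distances were used as a potential for regular branching programs in \cite{brry}, and a related exponent $1/3$ occurs in the coin problem \cite{bgz}.

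\begin{lemma}\label{l:two}
Fix a trial and put $\Lambda=1+2\Err$. For $s,d>0$, let $G$ be the set of wide positions with $s\le s_j<2s$ and $d\le d_j<2d$, and let $\nu=\sum_{j\in G}\pi_j$. Then
\[
\nu s\le48\,\Lambda^{2/3}(n/m)^{1/3}.
\]
\end{lemma}
\begin{proof}
Clipping does not increase variance, so Lemma~\ref{l:trial} gives $\nu s^2\le\Lambda$. It remains to prove
\begin{equation}\label{eq:second}
\nu^2s\le48^3\Lambda n/m,
\end{equation}
since the product of these inequalities is the cube of the claim.

Put $\sigma=6sd/m$, so that $|J_j|\le\sigma$ on $G$ by \eqref{eq:wide}. The \emph{interval} of a state at $j\in G$ is $1-J_j$ if Alice moves and $J_j$ if Bob moves. It contains the scores of the successor states at all core options.

Run two independent copies of the trial, one move at a time. Always advance an unfinished copy with the most stones, breaking ties in favour of the first. This schedule does not change the law of either copy. Call a move \emph{close} if it starts in $G$ and the score of the resting copy is within $\sigma$ of the mover's interval. Whether a move is close is determined before it is drawn. We bound the expected number $R$ of close moves from both sides.

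\emph{Upper bound.} The function $\psi(x)=\sqrt{x^2+\sigma^2}$ is even, convex and $1$-Lipschitz. Our potential is $\psi$ of the difference of the two scores. Condition on the history before a move. Let $Y$ be the mover's next score, $\beta$ the expected change of its score, and $y$ the resting score. The potential grows in expectation by at least $\phi-|\beta|$, where
\[
\phi=\E\,\psi(Y-y)-\psi(\E Y-y)\ge0 .
\]
Its total growth is at most $1$. Applying Lemma~\ref{l:trial} to both copies, we see that the expected sum of $\phi$ over all moves is at most $1+2\Lambda\le3\Lambda$.

Consider a close move, with interval $J$. For $z\in J$ we have $|z-y|\le2\sigma$, hence $\psi''(z-y)\ge1/(12\sigma)$. By Taylor's formula, $\phi$ is the expectation of the integral of $|Y-z|\,\psi''(z-y)$ over the segment between $\E Y$ and $Y$. Let $\bar\mu$ and $\bar Y$ be these two endpoints clipped to $J$. Keep only the part of the segment inside $J$, where $|Y-z|\ge|\bar Y-z|$. This gives
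\[
\phi\ge\frac{\E(\bar Y-\bar\mu)^2}{24\sigma}\ge\frac{s^2}{24\sigma}=\frac{sm}{144d},
\qquad\text{and so}\qquad R\le\frac{432\Lambda d}{sm}.
\]

\emph{Lower bound.} Say that a move from $j\in G$ to a core option $i$ \emph{covers} the successor states at all core options $k\ge i$ of $j$. Other moves cover nothing. If $j$ has $p\ge d_j/2$ core options, a move from $j$ covers on average $p(p+1)/(2d_j)\ge d/8$ states. The covered positions lie in $[i,j)$, so one play covers a state at most once.

Let $\kappa_x$ be the probability that a play covers the state $x$. Then $\sum_x\kappa_x\ge\nu d/8$, and at most $2n$ states can be covered. The expected number of states covered by both copies is therefore
\[
\sum_x\kappa_x^2\ge\frac{\nu^2d^2}{128n}.
\]

Suppose that a state $x$, at position $k$, is covered first by a move $j'\to i'$ of one copy and later by a move $j\to i$ of the other. Since $i'\le k<j$, the schedule keeps the former copy at $i'$ until the later move is made. Its score there and the score of $x$ both lie in the interval of the state at $j'$, so they differ by at most $\sigma$. The score of $x$ also lies in the interval of the state at $j$. Hence the later move is close.

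A move covers fewer than $2d$ states, so $R\ge\nu^2d/(256n)$. Since $432\cdot256=48^3$, the two bounds on $R$ give \eqref{eq:second}.
\end{proof}

\begin{theorem}\label{th:list}
For $0<\epsilon<1/2$, an $\epsilon$-solution of a uniform game with at most $e$ legal moves can be found with
\[
O\left(\min\{e,\ \sqrt{ne}\log n+n^{5/4}\epsilon^{-3/4}\log^{5/2}n\}\right)
\]
quantum list queries.
\end{theorem}
\begin{proof}
Reading the lists costs at most $e$ queries. Algorithm~\ref{alg:list} costs $O\big(\log n\sum_j(m+\sqrt{d_j})\big)$, and $\sum_j\sqrt{d_j}\le\sqrt{ne}$. It remains to show that $\Err\le\epsilon/2$ in every trial.

We may assume $m<n$, since otherwise no position is wide. By \eqref{eq:wide}, the wide positions with $s_j<1/n$ contribute at most $1/m\le(n/m^4)^{1/3}$ to $\Err$. The remaining ones split into $O(\log^2n)$ sets $G$ as in Lemma~\ref{l:two}, and each set contributes at most $2\nu s/m$. As $\Lambda\ge1$,
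\[
\Err\le O\big((n/m^4)^{1/3}\log^2n\big)\cdot\Lambda\le\frac\epsilon4(1+2\Err)
\]
when $c$ is large enough. So $\Err\le\epsilon/2$, and Lemma~\ref{l:trial} completes the proof.
\end{proof}

For a fixed small $\epsilon$, finding an $\epsilon$-solution from lists thus has three regimes. The quantum complexity is $\Theta(e)$, the same as the classical one, for $2n\le e\le n^{5/4}$. Up to logarithmic factors, it stays at $n^{5/4}$ for $n^{5/4}\le e\le n^{3/2}$, and equals $\sqrt{ne}$ beyond that. The proof of Theorem~\ref{th:lowlist} uses the strategy, so the list complexity of estimating the single number $\Win(\Gamma)$ remains open. With matrix queries, the single number and the full $\epsilon$-solution both cost $\Theta\left(\min\{n^2,n^{3/2}/\sqrt\epsilon\}\right)$.

\end{document}
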